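# Source Channel Separation at All Distortion Levels at Once: The Trade-off under Squared Error

Claude

*Autonomous unpublished manuscript*

### Abstract

*Elkayam and Feder showed that if a sphere packing optimal (SPO) source can be sent over a general channel with maximum distortion $d$, then the channel supports every rate below $R(d)$. Over a non-ergodic channel the distortion $D$ is random, and we ask whether one digital code can meet this conclusion at all levels together. For SPO sources under squared error, in any dimension, and for any $\lambda>1$, we construct a single layered code that delivers each rate below $(1-1/\lambda)R(\lambda d)$ with outage probability at most $\Pr\{D>d\}+o(1)$, for every $d$. The fraction $1-1/\lambda$ cannot be raised to $1-1/(\lambda+1)$. As $\lambda\downarrow1$, the best fraction valid for all memoryless sources of finite variance is asymptotic to $1/\ln\frac1{\lambda-1}$. For stationary ergodic sources of finite variance, every fraction below $1-1/\lambda$ is also achieved end to end, at all levels of positive rate, with no assumption of successive refinability.*

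## I. Introduction

Shannon's separation theorem [2] says that a memoryless source can be sent over a memoryless channel through an interface of bits without loss. Agarwal, Sahai and Mitter [3] removed the channel model: any system that conveys such a source within distortion $d$ can be made to carry bits at rates below $R(d)$. Elkayam and Feder [1] proved a statement of this kind for every SPO source, by comparing the distribution of the instantaneous distortion $D$ with the information spectrum of the channel.

Their comparison holds at every level $d$, and for each level it yields a channel code of rate close to $R(d)$ with error probability about $\Pr\{D>d\}$. These codes differ from level to level, whereas the joint source channel coding (JSCC) scheme behind them is a single scheme. Its natural digital counterpart is a *layered* code, whose decoder recovers a longer prefix of the message when the channel is better [4]. As noted in [1], layering is in general suboptimal. We ask how much of their theorem survives:

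> For which $(\theta,\lambda)$ can every JSCC scheme be converted into one layered code that delivers rate $\theta R(\lambda d)$ as often as the scheme delivers distortion $d$, for all $d$?

The closest earlier results concern broadcasting to $K$ receivers. For a Gaussian source, Tian, Diggavi and Shamai [6], following [5], showed that separation loses at most a factor $K$ in distortion. For infinitely many receivers their factor depends on the smallest distortion. For memoryless sources under squared error, Tian, Chen, Diggavi and Shamai [7] bounded the loss by half a bit per real sample for each additional receiver. These arguments pay for each dimension of the source, so for a general source they say little when $R(d)$ is small compared with the dimension. Mendlovic and Feder [8] obtained a multiplicative bound on the rate by time sharing, but it depends on the spread between the receivers. In metric geometry, the ultrametric skeletons of Mendel and Naor [9] also trade a fraction of an exponent for a dilation of the radius at all scales.

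In this paper we obtain bounds for squared error that depend on $\lambda$ alone. Let $\theta^*(\lambda)$ be the supremum of the fractions that are valid for all memoryless sources of finite variance, in all dimensions and over all channels. Theorems 1, 3 and 4 give

$$
1-\frac1\lambda\;\le\;\theta^*(\lambda)\;\le\;1-\frac1{\lambda+1}\quad(\lambda>1),
\qquad
\theta^*(\lambda)\sim\frac1{\ln\frac1{\lambda-1}}\quad(\lambda\downarrow1).
\tag{1}
$$

Thus, if a fraction $\epsilon<1/2$ of the rate is given up, the distortion factor $1/\epsilon$ always suffices and the factor $1/\epsilon-1$ does not. The Gaussian source is asymptotically the worst at both ends of the trade-off. We do not determine $\theta^*(\lambda)$ exactly for fixed $\lambda$.

The lower bound $1-1/\lambda$ holds for every SPO source under squared error. Theorem 2 gives an end-to-end version for stationary ergodic sources. For memoryless sources this version also bounds the average distortion over channels without the strong converse, a case left open in [1]. Theorem 5 shows that Euclidean geometry is needed: for the square of a general metric, no fraction above $1-1/\sqrt\lambda$ is valid for all SPO sources.

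Several of our tools are borrowed. We use superposition coding [16] and a derandomization in the style of Ahlswede [17]. Noisy copies of the source appear as auxiliary variables in [10], [11], [6] and [7]. We analyze them through the relation between information and estimation error [12], [13], in its pointwise form [14]; the same process underlies stochastic localization [15]. This analysis is what removes the dimension from the bounds.

## II. Preliminaries

### A. Notation

Logarithms are natural, so a string of $m$ bits has *length* $m\ln2$. "Rounded" means rounded down to a multiple of $\ln 2$. All alphabets are standard Borel spaces. We write $Z^k=(Z_1,\dots,Z_k)$ and usually omit the block index $n$.

A statement holds *w.h.p.* if its probability tends to one as $n\to\infty$. It holds *w.h.p. on* an event $E$ if the probability that $E$ occurs and the statement fails tends to zero.

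### B. Definitions

**Definition 1 (Source and distortion).** A general source is a sequence of random variables $S=S_n$ with distortion measures $d_n$. Its rate distortion function $R(d)$ is the infimum of the asymptotic rates of fixed-length codes whose distortion is w.h.p. at most $d+\gamma$ for every $\gamma>0$. We assume $R(d)<\infty$ for $d>0$. The function $R$ is nonincreasing and, by a diagonal argument, right-continuous.

*Squared error* means that the source and reproduction alphabets are both $\mathbb R^{N_n}$, with $N_n$ arbitrary, and $d_n(s,\hat s)=|s-\hat s|^2/n$. A stationary or memoryless source consists of $n$ letters in $\mathbb R^N$, and $\sigma^2$ is the total variance of one letter. For a memoryless source with $\sigma^2<\infty$, $R$ is Shannon's function.

**Definition 2 (SPO source [1]).** A source is SPO if for each $d>0$ there are sets $\mathcal A_n$ with $\Pr\{S\in\mathcal A_n\}\to1$ and

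$$
\sup_{\hat s}\Pr\{S\in\mathcal A_n,\ d_n(S,\hat s)\le d\}\le e^{-nR(d)+o(n)} .
$$

*Remark 1.* We let the sets depend on $d$, so our assumption is weaker than that of [1]. Every memoryless source of finite variance satisfies it under squared error. Indeed, for one letter $X$, Csiszár's dual formula [18] provides $\alpha(\cdot)\ge1$ and $t\ge0$ such that
$$R(d)=\mathbb E\ln\alpha(X)-td,\qquad \sup_y\mathbb E\big[\alpha(X)e^{-t|X-y|^2}\big]\le1.$$
Take $\mathcal A_n=\{\sum_i\ln\alpha(s_i)\ge n(\mathbb E\ln\alpha(X)-\gamma_n)\}$ with $\gamma_n\to0$ slowly, and apply Markov's inequality.

**Definition 3 (JSCC scheme).** A general channel is a sequence of kernels $W_n$. A JSCC scheme maps $S$ to a channel input, and the channel output to a reproduction $\hat S$. We write $V$ for the resulting kernel from $S$ to $\hat S$, and $D=d_n(S,\hat S)$.

**Definition 4 (Layered code).** The encoder of a layered code maps a bit string $w$ of fixed length to a channel input, possibly using private randomness. The decoder outputs a bit string of variable length. The *outage probability* at rate $r\ge0$ is

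$$
\pi_n(r)=\max_w\Pr\{\text{the output is not a prefix of }w\text{ of length at least }nr\}.
$$

In particular, $\pi_n(0)$ is the probability of an undetected error. There is no shared randomness. Any code for $V$ is also a code for $W_n$.

**Definition 5 (Attainable pair).** Let $\theta>0$ and $\lambda>1$. The pair $(\theta,\lambda)$ is *attainable* for a source if, for every channel and every JSCC scheme, there is one sequence of layered codes with

$$
\pi_n(r)\le\Pr\{D>d\}+o(1)\qquad\text{whenever } d>0\text{ and }0\le r<\theta R(\lambda d).
\tag{2}
$$

*Remark 2.* It suffices to meet (2) for each finite set of pairs $(d,r)$. A diagonal argument then gives one sequence of codes for all rational pairs. By right-continuity, every admissible pair is dominated by an admissible rational pair with $d'\ge d$ and $r'\ge r$.

## III. Layered Joint Source Channel Lemmas

The first lemma turns auxiliary variables into a layered code. The layer sizes are allowed to be random, which lets us treat sources with no ergodic property.

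Fix $K$ and $C$. For each $n$, let $Z^K-S-\hat S$ be a Markov chain with $\hat S\sim V(\cdot|S)$. A *score* for layer $k$ is a function $j_k(z^k,\hat s)$ such that

$$
\mathbb E\big[e^{j_k(Z^k,\hat s)}\,\big|\,Z^{k-1}=z^{k-1}\big]\le1\qquad\text{for all fixed }z^{k-1},\hat s .
\tag{3}
$$

Let $Q=(\ell_1,\dots,\ell_K)$ be a function of $(S,Z^K)$ whose entries are nonnegative multiples of $\ln2$ with sum at most $Cn$. Layer $k$ *passes* if $\ell_k=0$ or $j_k(Z^k,\hat S)\ge\ell_k+\sqrt n$. Let $L$ be the sum of the $\ell_k$ over the longest initial run of passing layers.

**Lemma 1 (Layered coding lemma).** *There are layered codes for $V$ with $\pi_n(r)\le\Pr\{L<nr\}+o(1)$, uniformly in $r\ge0$.*

*Proof.* Messages have $m=\lceil Cn/\ln2\rceil$ bits. The variable $Q$ takes at most $q=(m+1)^K$ values.

*Encoder.* Draw $n^2$ independent trees of depth $K$. Each tree first receives a label distributed as $Q$. A node at depth $k-1$ has $e^{\ell_k}$ children. Their marks are drawn independently from $P_{Z_k|Z^{k-1},Q}$, given the label and the marks above them. Each leaf receives a source word drawn from $P_{S|Z^K,Q}$.

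Successive blocks of the message $w$, of lengths $\ell_1,\dots,\ell_K$, select a path in tree $i$ and hence a word $s_i(w)$. The encoder picks $i$ uniformly and sends $s_i(w)$. For fixed $i$ and $w$, the variables $(Q,Z^K,S,\hat S)$ along this path have the prescribed joint law.

*Decoder.* Only levels with $\ell_k>0$ are examined. A node there is *accepted* if its score is at least $\ell_k+\sqrt n$. The decoder begins with the first such level of all the trees. If exactly one node is accepted, it outputs the bits of that node and examines its descendants at the next such level. It continues in this way until the number of accepted nodes differs from one or no level remains.

Let $\mathcal B_i$ be the set of $\hat s$ for which some node at the first examined level of tree $i$ is accepted. When tree $i$ is used, the output is the prefix of $w$ of length $L$, unless

- (a) a sibling of a node on the true path is accepted, or
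- (b) $\hat S\in\mathcal B_{i'}$ for some $i'\ne i$.

*Random coding bound.* Given $(Q,Z^{k-1})$, a sibling at depth $k$ is independent of $\hat S$, and its law is at most $P_{Z_k|Z^{k-1}}/P(Q|Z^{k-1})$. By (3) and Markov's inequality, it is accepted with probability at most $e^{-\ell_k-\sqrt n}/P(Q|Z^{k-1})$. Since $\mathbb E[1/P(Q|Z^{k-1})]\le q$, event (a) has probability at most $\epsilon_n=Kqe^{-\sqrt n}$.

The same computation gives $\Pr\{\hat s\in\mathcal B_i\}\le\epsilon_n$ for each fixed $\hat s$. Hence $\beta=\sum_iP_{\hat S}(\mathcal B_i)$ has mean at most $n^2\epsilon_n$, and w.h.p. $\beta\le n^{-1/4}$.

*Derandomization.* Fix $w$ and $r$. Let $\xi_i$ be the conditional probability, given the trees, that $L<nr$ or (a) occurs when tree $i$ is used. Put

$$
\xi_i^-=V\Big(\bigcup_{i'<i}\mathcal B_{i'}\,\Big|\,s_i(w)\Big),\qquad
\xi_i^+=V\Big(\bigcup_{i'>i}\mathcal B_{i'}\,\Big|\,s_i(w)\Big).
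$$

The outage probability of $w$ is at most the average of $\xi_i+\xi_i^-+\xi_i^+$ over $i$.

The $\xi_i$ are independent, with mean at most $\Pr\{L<nr\}+\epsilon_n$. Given the earlier trees, $s_i(w)$ has law $P_S$, so the conditional mean of $\xi_i^-$ is $P_{\hat S}(\bigcup_{i'<i}\mathcal B_{i'})\le\beta$. The same holds for $\xi_i^+$ with the order of the trees reversed.

By the Azuma–Hoeffding inequality, each of the three averages exceeds the average of its conditional means by more than $n^{-1/4}$ with probability at most $e^{-2n^{3/2}}$. There are $2^m$ messages and at most $m+2$ distinct events $\{L<nr\}$. A union bound gives one choice of trees that is good for all of them. ∎

We now choose the auxiliary variables for squared error. Let $S$ have law $\mu$ with finite second moment. Let $B_t$ be a standard Brownian motion independent of $(S,\hat S)$, and set

$$
U_t=tS+B_t,\qquad F(t,u)=\ln\int e^{\langle x,u\rangle-t|x|^2/2}\,\mu(dx),
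$$
$$
\Lambda_t(y)=\langle y,U_t\rangle-\tfrac t2|y|^2-F(t,U_t).
$$

Fix $h>0$. Let $Z_k$ be the path of increments of $U$ over $[(k-1)h,kh]$, and define

$$
j_k(y)=\Lambda_{kh}(y)-\Lambda_{(k-1)h}(y),\qquad \imath_k=j_k(S).
$$

**Lemma 2 (Gaussian layers).**

1. *The $j_k$ are scores, and $e^{\imath_k}$ is the density of $P_{Z_k|S,Z^{k-1}}$ with respect to $P_{Z_k|Z^{k-1}}$.*
2. *For each $d$, w.h.p. on $\{D\le d\}$ we have $j_k(\hat S)\ge\imath_k-nhd/2-n^{2/3}$.*
3. *There is a function $\bar S_k$ of $Z^k$ such that, for each $\eta\in(0,1)$, w.h.p.*
$$\imath_k\ge(1-\eta)\tfrac h2|S-\bar S_k|^2-\sqrt n .$$

The proof is in Appendix A. By part 2, a receiver with distortion $d$ loses at most about $nhd/2$ in each layer. By part 3, a layer holds about $\lambda$ times that amount or more, until the layers themselves describe $S$ within $\lambda d$.

## IV. Layered Separation Theorems

### A. SPO sources

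**Theorem 1.** *For every SPO source under squared error and every $\lambda>1$, the pair $(1-1/\lambda,\lambda)$ is attainable.*

*Proof.* Let $\theta=1-1/\lambda$, and fix finitely many pairs $(d,r)$ with $r<\theta R(\lambda d)$. By right-continuity we can choose $\lambda'>\lambda$ and $h,\gamma>0$, and then $K$ and $C_0$, so that every pair satisfies

$$
r<\theta\big(R(\lambda'd)-\gamma-\lambda hd/2\big),\qquad r<\theta K\lambda hd/2,\qquad r<C_0 .
\tag{4}
$$

Condition the source on the intersection of a large ball with the sets $\mathcal A_n$ for the levels $\lambda'd$, the ball being chosen so that this event holds w.h.p. This changes $\Pr\{D>d\}$ by $o(1)$. The new law $\mu$ has bounded support and satisfies

$$
\sup_y\mu\{s:|s-y|^2\le n\lambda'd\}\le e^{-nR(\lambda'd)+o(n)}.
\tag{5}
$$

Apply Lemma 1 to the Gaussian layers, with $\ell_k$ equal to $\min\{(\theta\imath_k-2n^{2/3})^+,\,C_0n\}$, rounded. It remains to show, for each pair, that $L\ge nr$ w.h.p. on $\{D\le d\}$.

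Let $\kappa$ be the first $k$ with $\imath_k<n\lambda hd/2$, and let $\kappa=K+1$ if there is none. For $k<\kappa$ we have $nhd/2\le\imath_k/\lambda$. So by Lemma 2(2), w.h.p. on $\{D\le d\}$ all these layers satisfy $j_k(\hat S)\ge\theta\imath_k-n^{2/3}$, and they pass. Therefore

$$
L\ge\min\Big\{\theta\sum_{k<\kappa}\imath_k,\ C_0n\Big\}-o(n).
\tag{6}
$$

If $\kappa=K+1$, then (4) and (6) give $L\ge nr$.

Otherwise choose $\eta$ with $\lambda/(1-\eta)<\lambda'$. By Lemma 2(3), w.h.p. on $\{\kappa\le K\}$ we have $|S-\bar S_\kappa|^2\le n\lambda'd$. We now apply the change of measure of [1, Lemma 2] to the channel from $S$ to $Z^k$, whose information density is $\imath_1+\dots+\imath_k$. For each fixed $k$, (5) gives

$$
\Pr\Big\{|S-\bar S_k|^2\le n\lambda'd,\ \ \sum_{i\le k}\imath_i\le n\big(R(\lambda'd)-\gamma\big)\Big\}\le e^{-n\gamma+o(n)} .
$$

Take a union bound over $k\le K$ and subtract $\imath_\kappa<n\lambda hd/2$. We find that, w.h.p. on $\{\kappa\le K\}$,

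$$
\sum_{k<\kappa}\imath_k\ge n\big(R(\lambda'd)-\gamma-\lambda hd/2\big).
$$

Again (4) and (6) give $L\ge nr$. ∎

### B. End-to-end and average distortion

A source that is not successively refinable may need prefixes longer than $nR(\lambda d)$. This causes no further loss for stationary ergodic sources, because the same layers can serve as the source code. An *embedded* source code is one whose decoder accepts any prefix of the description.

**Theorem 2.** *Consider a stationary ergodic source with $0<\sigma^2<\infty$ under squared error, and let $0<\theta<1-1/\lambda$. Given any channel and any JSCC scheme for $n$ letters, there are a layered code for that channel with $\pi_n(0)\to0$ and an embedded source code for $\lfloor\theta n\rfloor$ letters with the following property. For every $d>0$ with $R(\lambda d)>0$ there are rates $r_n(d)$ such that*

1. *w.h.p., every prefix of the description of length at least $nr_n(d)$ is decoded within distortion $\lambda d$;*
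2. *$\pi_n(r_n(d))\le\Pr\{D>d\}+o(1)$.*

*Hence, at these levels, the distortion $D'$ of the concatenated codes satisfies*
$$\Pr\{D'>\lambda d\}\le\Pr\{D>d\}+o(1).$$
*If $R(d)>0$ for all $d<\sigma^2$, as is the case for memoryless sources, then also $\mathbb ED'\le\lambda\,\mathbb ED+o(1)$.*

*Proof.* The hypothesis on $\theta$ survives a small decrease of $\lambda$. It is therefore enough to treat rational $d$, and by a diagonal argument finitely many of them. Choose $h$ so that each of them satisfies

$$
(\lambda-1)hd/2<(1-1/\lambda-\theta)R(\lambda d).
\tag{7}
$$

Barron's theorem [19] states that the normalized log-density of a stationary ergodic process with respect to an i.i.d. law converges almost surely to its relative entropy rate. The letters of $U_t$ form such a process. Their log-density with respect to the law of $B_t$ is $F(t,U_t)$, and the rate is finite because $\sigma^2<\infty$. The other terms of $\Lambda_t(S)/n$ converge by the ergodic theorem. Hence $\imath_k/n$ converges in probability to a constant $c_k$, and $c_k\ge0$ because $\mathbb Ee^{-\imath_k}\le1$.

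The Gaussian capacity bound gives $c_1+\dots+c_k\le\frac N2\ln(1+kh\sigma^2)$. So there is a first index $\kappa=\kappa(d)$ with $c_\kappa<\lambda hd/2$. Let $K$ be the largest of these indices, and put $\Sigma(d)=c_1+\dots+c_{\kappa(d)}$.

Let $n'=\lfloor\theta n\rfloor$. For any $\gamma>0$, Appendix B constructs a source code with $K$ blocks, of lengths at most $n'(c_k+\gamma)$, whose first $\kappa(d)$ blocks w.h.p. give distortion at most $\lambda d$. Since $\gamma$ is arbitrary, this also shows that $\Sigma(d)\ge R(\lambda d)$. The source decoder uses the smallest $d$ whose blocks it has received, and outputs the mean if there is none. Property 1 then holds with
$$r_n(d)=\theta\big(\Sigma(d)+K\gamma\big).$$

For the channel, apply Lemma 1 with $\ell_k$ equal to $n((1-1/\lambda)c_k-\gamma)^+$, rounded. By Lemma 2(2), w.h.p. on $\{D\le d\}$ all layers $k<\kappa(d)$ pass, and then

$$
L/n\ge(1-1/\lambda)\big(\Sigma(d)-\lambda hd/2\big)-K\gamma-o(1).
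$$

By (7) and $\Sigma(d)\ge R(\lambda d)$, this exceeds $r_n(d)$ once $\gamma$ is small. This proves property 2. The outage bound holds for every message, so the two codes can be concatenated, after padding or truncating the description to the message length.

For the average distortion, project the reproduction onto the ball of radius $2\sigma\sqrt{n'}$ about the mean. The source lies in this ball w.h.p., so property 1 is preserved. By the $L^1$ ergodic theorem, $D'$ is now uniformly integrable.

Every level used has $\lambda d<\sigma^2$, and $\pi_n(0)\to0$. Hence $\Pr\{D'>x\}\to0$ for $x>\sigma^2$, and we retain this property in the diagonal argument. Under the last hypothesis of the theorem, $\Pr\{D'>x\}\le\Pr\{\lambda D>x\}+o(1)$ for $0<x<\sigma^2$. Integrating over $x$ completes the proof. ∎

### C. Distortion factors close to one

As $\lambda\downarrow1$, Theorem 1 retains only a fraction of order $\lambda-1$. For memoryless sources the loss is in fact logarithmic.

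**Theorem 3.** *For each $\alpha\in(0,1)$ there is $\lambda_0\in(1,2)$ with the following property. If $1<\lambda<\lambda_0$, then $\big(\alpha/\ln\frac1{\lambda-1},\ \lambda\big)$ is attainable for every memoryless source of finite variance under squared error, in every dimension.*

The proof rests on a single-letter lemma. It provides one auxiliary variable that shares nearly the full rate with every good reproduction, while revealing only a bounded multiple of that rate about the source.

**Lemma 3.** *Let $X$ take finitely many values in $\mathbb R^N$ and have rate distortion function $R_X$. Let $d,\xi>0$, $0<\eta\le1$ and $0<r\le R_X((1+\xi)d)/(1+\eta)$. There is a kernel from $X$ to a variable $Z$ such that*

$$
I(X;Z)\le\Big(1+\frac2{\eta\xi}\Big)r,
$$

*and $I(Z;Y)\ge r$ for every Markov chain $Z-X-Y$ with $\mathbb E|X-Y|^2\le d$.*

*Proof.* Fix such a $Y$ and let $U_t=tX+B_t$, with $B$ independent of $(X,Y)$. Put

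$$
g(t)=I(U_t;Y),\quad a=\mathbb E[X|U_t],\quad b=\mathbb E[X|U_t,Y],\quad \bar Y=\mathbb E[Y|U_t],\quad v=\mathbb E|Y-\bar Y|^2 .
$$

The I-MMSE identity [13] states that $\frac d{dt}I(X;U_t)=\frac12\mathbb E|X-a|^2$. Applied conditionally on $Y$, it gives $\frac d{dt}I(X;U_t|Y)=\frac12\mathbb E|X-b|^2\le d/2$. Subtracting, we get $g'(t)=\frac12\mathbb E|b-a|^2$.

Given $U_t$, draw $Y'$ and $Y''$ from $P_{Y|U_t}$, independently of each other and of $X$. Then

$$
\mathbb E|X-Y'|^2-\mathbb E|X-Y|^2=2\,\mathbb E\langle X-a,Y\rangle=2\,\mathbb E\langle b-a,Y-\bar Y\rangle\le2\sqrt{2g'(t)v}.
$$

The distortion of $(Y'+Y'')/2$ is smaller than that of $Y'$ by exactly $v/2$. By data processing and conditional independence, $I(X;Y')\le g(t)$ and $I(X;Y',Y'')\le2g(t)$. Mix the two reproductions with weights $1-\eta$ and $\eta$. Since $R_X$ is convex and nonincreasing,

$$
(1+\eta)g(t)\ge R_X\Big(d+2\sqrt{2g'(t)v}-\frac{\eta v}2\Big)\ge R_X\Big(d+\frac{4g'(t)}\eta\Big).
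$$

It follows that $g'(t)>\eta\xi d/4$ whenever $g(t)<r$. Hence $g(T_0)\ge r$ at $T_0=4r/(\eta\xi d)$.

The infimum of $g(t)$ over all admissible $Y$ vanishes at $t=0$. It is Lipschitz in $t$, because $2g'$ lies between zero and the variance of $X$. So it equals $r$ at some $T\le T_0$. Take $Z=U_T$. Every admissible $Y$ satisfies $I(X;Z)\le g(T)+Td/2$, and taking the infimum over $Y$ gives the stated bound. ∎

*Proof of Theorem 3.* Write $\lambda=1+2\xi$ and fix $\eta\in(0,1/3)$. Let $\Gamma=1+2/(\eta\xi)$, and let $p$ be the least integer with $(1+\eta)^p-1\ge\Gamma/\eta$. We show that $(\theta,\lambda)$ is attainable for

$$
\theta=\frac{1-3\eta}{(1+\eta)\,\eta\,p}.
$$

This suffices. The value of $\theta$ does not depend on the source, and $p\sim\ln(1/\xi)/\ln(1+\eta)$ as $\xi\to0$. So the limit of $\theta\ln\frac1{\lambda-1}$ exceeds $\alpha$ when $\eta$ is small.

Fix finitely many pairs $(d,r)$ with $r<\theta R(\lambda d)$.

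*Step 1: quantization.* Let $X$ be a finite-valued quantization of a source letter with mean squared error at most $\delta^2$. Map each letter of $\hat S$ to a finite set by projecting it onto the convex hull of the values of $X$ and rounding to a $\delta$-net. W.h.p. on $\{D\le d\}$, the distortion between the two quantized sequences is at most $(\sqrt d+3\delta)^2$.

Put $d'=(\sqrt d+4\delta)^2$. The triangle inequality gives $R_X(u)\ge R((\sqrt u+\delta)^2)$. So for small $\delta$, every pair satisfies

$$
R_X((1+\xi)d')\ge R(\lambda d).
\tag{8}
$$

*Step 2: auxiliary variables.* In this step all variables are single letters. Let $r_k=r_1(1+\eta)^{k-1}$, where $r_1>0$ is small. Let $d_k$ be the largest of the levels $d'$ with $R_X((1+\xi)d')\ge r_{k+1}$, and let $K$ be the last $k$ for which there is such a level.

Apply Lemma 3 to each $(d_k,r_k)$, obtaining variables $Z'_k$ that we take conditionally independent given $X$. Replacing a variable $Z$ by a quantization $[Z]$ lowers $I(Z;Y)$ by at most $I(X;Z)-I(X;[Z])$, whatever $Y$ is. We may therefore assume that $Z_k'$ is finite-valued, with

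$$
I(X;Z_k')\le\Gamma r_k,\qquad I(Z_k';Y)\ge(1-\eta)r_k\quad\text{whenever }\mathbb E|X-Y|^2\le d_k .
$$

Let $\omega$ be an independent uniform residue modulo $p$. Put $Z_k=(\omega,Z'_k)$ if $k\equiv\omega$, and $Z_k=\omega$ otherwise. For every Markov chain $Z^K-X-Y$ with $\mathbb E|X-Y|^2\le d_k$,

$$
\begin{aligned}
I(Z_k;Y|Z^{k-1})&=\frac1p\,I(Z'_k;Y|Z'_{k-p},Z'_{k-2p},\dots)\\
&\ge\frac1p\Big(I(Z_k';Y)-\sum_{i\ge1}I(X;Z'_{k-ip})\Big)\ \ge\ \frac{(1-2\eta)r_k}p ,
\end{aligned}
\tag{9}
$$

where terms with nonpositive index are omitted. The last inequality uses the choice of $p$.

*Step 3: scores.* Generate these auxiliary variables letter by letter from the quantized source sequence. Let $\hat P$ be their joint type with the quantized reproduction $y$, and let $\tau_n$ be the number of joint types, which is polynomial in $n$. Define

$$
j_k=\sum_{i=1}^n\ln\frac{\hat P(z_{k,i}\mid z_i^{k-1},y_i)}{P(z_{k,i}\mid z_i^{k-1})}-\ln\tau_n .
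$$

Each joint type contributes at most $1/\tau_n$ to the expectation in (3), so $j_k$ is a score. Moreover, $j_k/n\ge I_{\hat P}(Z_k;Y|Z^{k-1})-o(1)$.

Given the source and the reproduction, the auxiliary letters are independent, with law $P_{Z^K|X}$. By Chebyshev's inequality and the law of large numbers, the joint type of all the sequences is w.h.p. within $o(1)$ of $P_X\hat P_{Y|X}P_{Z^K|X}$. W.h.p. on $\{D\le d\}$, this law has $\mathbb E|X-Y|^2\le d'$.

Take $\ell_k$ equal to $n(1-3\eta)r_k/p$, rounded. By (9) and the uniform continuity of mutual information, w.h.p. on $\{D\le d\}$ every layer with $d_k\ge d'$ passes.

*Step 4: the rate.* Let $\kappa$ be the last index with $r_{\kappa+1}\le R(\lambda d)$. By (8), $d_k\ge d'$ for all $k\le\kappa$. So w.h.p. on $\{D\le d\}$,

$$
\frac Ln\ge\frac{1-3\eta}{\eta p}\,(r_{\kappa+1}-r_1)-o(1)\ge\frac{1-3\eta}{\eta p}\Big(\frac{R(\lambda d)}{1+\eta}-r_1\Big)-o(1).
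$$

This exceeds $r$ when $r_1$ is small enough, and Lemma 1 completes the proof. ∎

*Remark 3.* In Theorems 1–3, the distribution of the trees and the decoding rule do not depend on $V$. By a union bound in Lemma 1, one code serves any fixed number of receivers of a broadcast scheme, each according to its own distortion. The constants do not depend on the number of receivers.

## V. Converse Theorems

### A. The Gaussian source

**Theorem 4.** *If $(\theta,\lambda)$ is attainable for the memoryless $\mathcal N(0,1)$ source under squared error, then $\theta<1$ and*

$$
\theta\sum_{k\ge1}\frac{\lambda^{-k}}{k-\theta}\le1 .
\tag{10}
$$

*In particular, $\theta<1-\frac1{\lambda+1}$ and $\theta<1/\ln\frac\lambda{\lambda-1}$.*

*Proof.* Fix $1/\lambda=u_0>u_1>\dots>u_J>0$ and $\delta\in(0,1/3)$, and let $\nu_i=u_i/(1-u_i)$. The channel accepts $x\in\mathbb R^n$ with $|x|^2\le n$. It draws a state $i\in\{1,\dots,J\}$ with probability $p_i\propto\delta^{-i}$. It outputs $i$ and $Y_i=x+\sqrt{\nu_i}\,G$, where $G$ is standard Gaussian.

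The JSCC scheme sends the projection of $S$ onto the input ball and outputs $Y_i/(1+\nu_i)$. In state $i$, $D\to u_i$ in probability. So for $d$ slightly above $u_i$,

$$
\Pr\{D>d\}\to p_1+\dots+p_{i-1}\le2\delta p_i .
$$

Put $\rho_i=(1-\delta)\frac\theta2\ln\frac1{\lambda u_i}$. Take a code satisfying (2) and a uniform message, and let $M_i$ be the prefix of length $n\rho_i$, rounded. In state $i$ the decoder recovers $M_i$ with error probability at most $2\delta+o(1)$. For large $n$, Fano's inequality gives

$$
I(M_i;Y_i|M_{i-1})\ge n(1-3\delta)(\rho_i-\rho_{i-1}).
\tag{11}
$$

We follow Bergmans' argument [20]. Write $\mathsf N(\cdot|\cdot)$ for conditional entropy power per coordinate. Put $\tau_0=1$ and $\tau_i=\mathsf N(Y_i|M_i)-\nu_i\ge0$. Then
$$\mathsf N(Y_i|M_{i-1})\le\tau_{i-1}+\nu_i.$$
For $i=1$ this follows from the power constraint. For $i>1$ it follows from the conditional entropy power inequality, since $Y_{i-1}$ is distributed as $Y_i$ plus independent Gaussian noise of variance $\nu_{i-1}-\nu_i$.

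With $A_i=e^{2(1-3\delta)\rho_i}$, (11) gives $A_i/A_{i-1}\le(\tau_{i-1}+\nu_i)/(\tau_i+\nu_i)$, that is,

$$
\nu_i(A_i-A_{i-1})\le A_{i-1}\tau_{i-1}-A_i\tau_i .
$$

Sum over $i$ and let $\delta\to0$ to obtain

$$
\sum_{i=1}^J\frac{u_i}{1-u_i}\Big((\lambda u_i)^{-\theta}-(\lambda u_{i-1})^{-\theta}\Big)\le1 .
$$

Refining the partition yields
$$\theta\lambda^{-\theta}\int_0^{1/\lambda}\frac{u^{-\theta}}{1-u}\,du\le1.$$
This forces $\theta<1$, and expanding $1/(1-u)$ gives (10). For the last two bounds, first keep only the term $k=1$, and then instead replace each $k-\theta$ by $k$. ∎

Theorems 1, 3 and 4, together with Remark 1, prove (1).

Theorem 4 also limits Theorem 2. For the Gaussian source, property 1 of that theorem forces $\liminf r_n(d)\ge\theta R(\lambda d)$, by the sphere packing bound. Properties 1 and 2 then imply (2), so they cannot hold over all channels when $\theta\ge1-1/(\lambda+1)$.

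### B. General metrics

**Theorem 5.** *Let $\lambda>1$ and $\theta>1-1/\lfloor\sqrt\lambda\rfloor$. There is an SPO source, whose distortion is the square of a metric, for which $(\theta,\lambda)$ is not attainable.*

The proof is in Appendix C. It follows that Theorem 1 cannot be derived from the triangle inequality alone. For squared metrics, giving up a fraction $\epsilon$ of the rate can require a distortion factor of at least $1/\epsilon^2$.

## VI. Further Research

- Is $\theta^*(\lambda)$ the value of $\theta$ that gives equality in (10)? This would make the Gaussian source the worst case for every $\lambda$.
- Does Theorem 3 extend to all SPO sources under squared error? Does it hold end to end, with the same constant, without successive refinability?
- Theorem 4 concerns the whole distribution of $D$. What is the best trade-off when only the average distortion is to be matched?

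## Appendix A: Proof of Lemma 2

*Part 1.* By the Cameron–Martin formula, the law of $Z_k$ given $S=y$ has density
$$\exp\big(\langle y,U_{kh}-U_{(k-1)h}\rangle-h|y|^2/2\big)$$
with respect to Wiener measure. The posterior law of $S$ at time $t$ is $e^{\Lambda_t(x)}\mu(dx)$. Averaging over the posterior at time $(k-1)h$ shows that the law of $Z_k$ given $Z^{k-1}$ has density
$$\exp\big(F(kh,U_{kh})-F((k-1)h,U_{(k-1)h})\big).$$
The ratio of the two densities is $e^{j_k(y)}$, which proves both claims.

*Part 2.* Expanding the squares gives

$$
j_k(\hat S)=\imath_k-\tfrac12nhD+\langle\hat S-S,\ B_{kh}-B_{(k-1)h}\rangle .
$$

Given $(S,\hat S)$, the last term is a centered Gaussian with variance $nhD$. So w.h.p. on $\{D\le d\}$ it is at least $-n^{2/3}$.

*Part 3.* Let $a_t=\nabla_uF(t,U_t)=\mathbb E[S|U_t]$. Since $\partial_tF+\frac12\Delta F+\frac12|\nabla F|^2=0$, Itô's formula gives
$$dF(t,U_t)=\langle a_t,dU_t\rangle-\tfrac12|a_t|^2dt.$$
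The finite second moment justifies integrating from $t=0$. We obtain the pointwise form of Duncan's identity [12], [14]:

$$
\imath_k=\tfrac12A+M,\qquad A=\int_{(k-1)h}^{kh}|S-a_t|^2dt,\qquad M=\int_{(k-1)h}^{kh}\langle S-a_t,dB_t\rangle .
$$

The exponential supermartingale gives $\mathbb E\,e^{-\eta M-\eta^2A/2}\le1$. Hence $M\ge-\eta A/2-\sqrt n$, except with probability at most $e^{-\eta\sqrt n}$. Finally, let $\bar S_k$ be the average of $a_t$ over $[(k-1)h,kh]$. By convexity, $A\ge h|S-\bar S_k|^2$. ∎

## Appendix B: The Embedded Source Code

Use the Gaussian layers for $n'$ letters. Draw a tree in which each node at depth $k-1$ has $e^{\ell'_k}$ children, where $\ell_k'$ is $n'(c_k+\gamma)$, rounded. The marks of the children are drawn independently from $P_{Z_k|Z^{k-1}}$.

Put $t_k=n'(c_k+\gamma/2)$. Given $S$ and its current node, the encoder scans the children and accepts each with probability $e^{\imath_k-t_k}\mathbf 1\{\imath_k\le t_k\}$. It moves to the first accepted child, or to an arbitrary child if none is accepted. The index of that child is block $k$ of the description.

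Let $P_k=\Pr\{\imath_k\le t_k\mid S,Z^{k-1}\}$, which tends to one in probability. By Lemma 2(1), each child is accepted with probability $P_ke^{-t_k}$. So the scan fails with probability at most $\exp(-P_ke^{n'\gamma/2}/2)$. If it succeeds, the selected mark has the law $P_{Z_k|S,Z^{k-1}}$ conditioned on an event of probability $P_k$. By induction on $k$, the joint law of $S$ and the selected marks is within $o(1)$ of that of $(S,Z^K)$ in total variation.

From the first $\kappa=\kappa(d)$ blocks the decoder computes $\bar S_\kappa$. Since $c_\kappa<\lambda hd/2$, Lemma 2(3) with small $\eta$ shows that w.h.p. $|S-\bar S_\kappa|^2\le n'\lambda d$. There are finitely many levels $d$, so some fixed choice of the tree and of the encoder's random numbers has this property at all of them. ∎

## Appendix C: Proof of Theorem 5

Let $J=\lfloor\sqrt\lambda\rfloor$, and choose $\beta>0$ with $1-\theta<\beta<1/J$. By Hoeffding's inequality and a union bound, for large $n$ there is a multiset $G\subset\mathbb F_2^n$ of size $\lceil2^{\beta n}\rceil$ whose uniform law has all nontrivial Fourier coefficients bounded in absolute value by
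$$\epsilon_n=(2n\,2^{-\beta n})^{1/2}.$$
We use the fact that adding such noise extracts randomness, as in [21].

*The source.* Let $S$ be uniform on $\mathbb F_2^n$, and let the distortion be the squared distance in the Cayley graph of $G$. A ball of radius $i$ has at most $(i+1)|G|^i$ points. It also supports the $i$-step random walk, whose collision probability is at most $2^{-n}+\epsilon_n^{2i}$. So it has $2^{n\min\{1,\beta i\}+o(n)}$ points. The sphere covering bound and a random covering now give

$$
R(d)=\big(1-\beta\lfloor\sqrt d\rfloor\big)^+\ln2 ,
$$

and the source is SPO with $\mathcal A_n=\mathbb F_2^n$.

*The channel.* With probability $\delta=1/20$ the channel adds a uniform element of $G$, and otherwise it is noiseless. The receiver is told which case occurred. Uncoded transmission gives $D\le1$ always, and $\Pr\{D>0\}\le\delta$.

Suppose that a code satisfies (2), and take a uniform message. Since $R(\lambda)=(1-\beta J)\ln2>0$, the level $d=1$ shows that the first bit is decoded with vanishing error probability, even in the noisy state.

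Choose $\theta'\in(1-\beta,\theta)$ and let $k=\lfloor\theta'n\rfloor$. A level $d<1/\lambda$ shows that, in the noiseless state, the first $k$ bits are decoded with probability at least $1-2\delta$ for large $n$. Given either value of the first bit, this probability is at least $1-4\delta$.

Fix that value. Let $P'$ be the law of the channel input, restricted to the event that noiseless decoding recovers the first $k$ bits. Its mass is at least $1-4\delta$, and each of its atoms is at most $2^{1-k}$. By the Cauchy–Schwarz inequality and Parseval's identity, adding a uniform element of $G$ brings $P'$ within $\ell_1$ distance

$$
2^{n/2}\epsilon_n\|P'\|_2\le\epsilon_n2^{(n-k+1)/2}\to0
$$

of the uniform measure of the same mass.

So in the noisy state, the output law given either value of the first bit is within $4\delta+o(1)$ of uniform in total variation. The two laws are then within $2/5+o(1)$ of each other, and the first bit cannot be decoded with vanishing error probability. This is a contradiction. ∎
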